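# Bayes Portfolios with Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor may put a prior on the distribution $F$ of the market vector and hold, each day, the log optimal portfolio of the predictive distribution. We ask when this investor does as well on arbitrary sequences as Cover's universal portfolio.

Let the market vector take finitely many values spanning $\mathbf R^m$, and let $U$ be the set of strictly positive $F$ for which all $m$ stocks are active. Each $F\in U$ factors as $F(x)=(b^tx)q(x)$, where $b$ is its log optimal portfolio and $q$ is a vector of state prices. If the prior is concentrated on $U$ and makes $b$ and $q$ independent, the Bayes portfolio is exactly a weighted universal portfolio. For a suitable law of $b$, its wealth is then at least of order $n^{-(m-1)/2}S_n^*$, where $S_n^*$ is the wealth of the best constant rebalanced portfolio.

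Our main result is the converse, with no smoothness assumption on the prior. If $U$ has positive prior probability and $b$ and $q$ are dependent on $U$, then there is $\gamma>0$ such that, for every large $n$, some sequence holds the Bayes wealth to at most

$$n^{-(m-1)/2-\gamma}\,S_n^* .$$

This applies to every Dirichlet prior on an arbitrage-free market in general position with more than $m$ outcomes. A version without a rate holds on infinite markets, for priors on positive densities whose predictive distributions keep all stocks active.

## 1 Introduction.

We consider an investor who is Bayesian about the market but is judged on arbitrary market sequences. Cover (1991) obtained the universal portfolio by averaging over portfolios. In his Section 3 he calls it a trap to average over market distributions instead, and doubts that this can be made to work. We ask which priors on the market distribution do work.

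Let $x_1,x_2,\ldots$ be vectors of price relatives for $m\ge2$ stocks, taken from a finite set $\mathcal X$, and let $B$ be the simplex of portfolios. Write

$$S_n(b)=\prod_{i=1}^n b^tx_i,\qquad S_n^*=\max_{b\in B}S_n(b). \tag{1}$$

The universal portfolio with weight $\mu$ and its wealth are

$$b^\mu_{n+1}=\frac{\int bS_n(b)\,d\mu}{\int S_n(b)\,d\mu},\qquad S_n^\mu=\int S_n(b)\,d\mu. \tag{2}$$

Cover and Ordentlich (1996) proved that the Dirichlet$(\frac12,\ldots,\frac12)$ weight gives

$$S_n^*/S_n^\mu\le2(n+1)^{(m-1)/2} \tag{3}$$

on every sequence. The exponent is optimal (Ordentlich and Cover (1998); for the markets treated here, see the remark after Lemma 7).

Now let $\Pi$ be a prior on probability mass functions $F$ on $\mathcal X$, and let $b^*(F)$ maximize $\sum_xF(x)\ln b^tx$ over $B$. The *Bayes portfolio* is

$$\beta_{n+1}=b^*(\bar F_n),\qquad \bar F_n=\frac{\int F\prod_{i\le n}F(x_i)\,d\Pi}{\int\prod_{i\le n}F(x_i)\,d\Pi}. \tag{4}$$

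It maximizes expected log wealth under the prior at every horizon. Its wealth and worst case regret are

$$S_n^\Pi=\prod_{i=1}^n\beta_i^tx_i,\qquad r_n=\max_{x_1,\ldots,x_n\in\mathcal X}\ln\frac{S_n^*}{S_n^\Pi}. \tag{5}$$

Let $U$ be the set of strictly positive $F$ for which every component of $b^*(F)$ is positive. Such an $F$ can be written

$$F(x)=(b^tx)\,q(x),\qquad b=b^*(F),\qquad \sum_xq(x)\,x=\mathbf 1, \tag{6}$$

where $\mathbf 1=(1,\ldots,1)^t$. We assume $\Pi(U)>0$, and call $\Pi$ *separable* if $b$ and $q$ are independent under $\Pi(\cdot\mid U)$.

A separable prior concentrated on $U$ reproduces (2) exactly, so the trap can be avoided. We will show that every prior that is not separable has

$$\liminf_{n\to\infty}\frac{r_n}{\ln n}>\frac{m-1}2. \tag{7}$$

Thus, among priors concentrated on $U$, the only Bayes portfolios with the optimal exponent are the universal portfolios themselves.

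The factorization (6) is the Kuhn–Tucker condition for log optimality, familiar from Bell and Cover (1988) and Long (1990). It makes the likelihood a function of $b$ times a function of $q$, much as in the theory of cuts (Barndorff-Nielsen (1978)), and it is standard that such a likelihood preserves prior independence. Bayesian log optimal investment is studied by Browne and Whitt (1996). The consistency of mixture and Bayesian plug-in bets is the subject of the recent preprint [15]. In a horse race $q$ is unique, and the agreement of (2) and (4) is classical.

The closest negative result that we know is due to Zimmert, Agarwal and Kale (2022). Answering van Erven et al. (2020), they prove a regret of at least order $2^m\ln n\ln\ln n$ for following the leader with a logarithmic barrier. That rule can be read as the Bayes portfolio of a Dirichlet process. Their bound is larger than (7), but it concerns one family of rules and unrestricted price relatives. The bound (7) covers every nonseparable prior on a fixed finite market, and already applies to two stocks with three outcomes.

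In prediction under log loss, Grünwald and de Rooij (2005) show that plug-in codes can miss the optimal coefficient of $\ln n$. Hedayati and Bartlett (2012) tie the exact minimax optimality of sequential normalized maximum likelihood to exchangeability. The order of the data is central here as well.

Sections 4 to 6 prove (7). Section 7 bounds what dependence can gain on average, Section 8 treats Dirichlet priors, and Section 9 treats infinite markets.

## 2 Elementary Properties.

Until Section 9, $\mathcal X$ consists of $K$ nonzero vectors in $\mathbf R^m_+$ that span $\mathbf R^m$. Let $Q$ be the polytope of *state price vectors*, the functions $q\ge0$ on $\mathcal X$ with $\sum_xq(x)x=\mathbf 1$. Let $B^\circ$ and $Q^\circ$ be the sets of strictly positive members of $B$ and $Q$. We assume that the market is *arbitrage-free*, meaning $Q^\circ\neq\emptyset$. Then $Q$ has dimension $K-m$. For any $q\ge0$ put $F_{b,q}(x)=(b^tx)q(x)$.

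A portfolio $b$ is log optimal for $F$ if and only if

$$\sum_xF(x)\frac{x_j}{b^tx}\le1\ \text{ for all } j,\ \text{ with equality when } b_j>0. \tag{8}$$

**Lemma 1** *The set $U$ is open in the simplex of mass functions, and $(b,q)\mapsto F_{b,q}$ is a diffeomorphism from $B^\circ\times Q^\circ$ onto $U$. Moreover $b^*(F_{b,q})=b$.*

**Proof:** For $F>0$ the function $\sum F(x)\ln b^tx$ has a negative definite Hessian, since $\mathcal X$ spans. Its maximizer is therefore unique. By (8), the maximizer is a given $b\in B^\circ$ exactly when $F(x)/b^tx$ belongs to $Q^\circ$. Openness of $U$ and smoothness of the inverse follow from the implicit function theorem. □

If $\mathcal X$ contains the $m$ basis vectors, then every strictly positive $F$ lies in $U$.

**Proposition 1** (*Independence gives the universal portfolio*)**:** If $\Pi(U)=1$, and $b\sim\mu$ and $q\sim\nu$ are independent, then $\beta_n=b_n^\mu$ for every $n$ and every sequence.

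**Proof:** The likelihood is $S_n(b)\prod q(x_i)$, so $b$ and $q$ remain independent under the posterior. Their posterior means are $b^\mu_{n+1}\in B^\circ$ and some $\bar q\in Q^\circ$. Hence $\bar F_n=F_{b^\mu_{n+1},\bar q}$, and Lemma 1 applies. □

In particular, there are priors with a positive density on all of $U$ that satisfy (3).

**Proposition 2** (*Regret does not decrease*)**:** $r_{n+1}\ge r_n$.

**Proof:** Let $b$ achieve $S_n^*$ on a worst sequence, and let $q\in Q^\circ$. Since $\sum q(x)b^tx=\sum q(x)\beta_{n+1}^tx=1$, some $x$ has $b^tx\ge\beta_{n+1}^tx$. Append this $x$. □

Finally, let $S_n$ be the wealth of any nonanticipating strategy, and let $q\ge0$ satisfy $\sum q(x)x\le\mathbf 1$. Summing over one day at a time gives

$$\sum_{x_1,\ldots,x_n}S_n\prod_{i=1}^nq(x_i)\le1,\quad\text{with equality if } q\in Q. \tag{9}$$

## 3 The Reason Dependence Is Costly.

This section is heuristic and is not used in the proofs. Suppose the prior has a smooth density $\pi(b,q)$. As the empirical distribution moves through $U$, the log of the ratio of the Bayes wealth to the uniformly weighted universal wealth changes by about $\int\partial_b\ln\pi\cdot db$. Around a rectangle in the $(b,q)$ coordinates this integral is

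$$\pm\ln\frac{\pi(b,q)\,\pi(b',q')}{\pi(b',q)\,\pi(b,q')},$$

with the sign set by the direction of travel. Unless $\pi$ is a product, some circuit costs the investor a fixed fraction of wealth. A circuit multiplies the elapsed time by a constant, so nature can complete order $\ln n$ circuits by day $n$.

A general prior has no density to differentiate, so we argue differently. We factor the marginal probability of the data into the Bayes wealth under the worst ordering of the days and a remainder. The first factor is a supermartingale under every $q$, and the second satisfies the reverse inequality for every $b$. Optimal regret forces both inequalities to be nearly tight over long stretches of time. On such a stretch the first factor carries information only about $b$, and the second only about $q$.

## 4 Preliminaries.

If $K=m$, every prior is separable, so let $K>m$. All norms are $\ell_1$ norms, $c$ denotes a positive constant, and $db$ and $dq$ are the uniform probability measures on $B$ and $Q$.

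For a count vector $N=(N_x)_{x\in\mathcal X}$ with total $|N|=n$, write

$$[N]=\frac{n!}{\prod N_x!},\qquad F_N=\frac Nn,\qquad f^N=\prod_xf(x)^{N_x},\qquad S(b;N)=\prod_x(b^tx)^{N_x}.$$

Let $b_N$ maximize $S(b;N)$, and let $q_N(x)=F_N(x)/b_N^tx$, taken as $0$ if $N_x=0$. By (8), $\sum q_N(x)x\le\mathbf 1$. Put $S^*(N)=S(b_N;N)$ and $R^*(N)=q_N^N$, so that $S^*(N)R^*(N)=F_N^N$.

For $f\ge0$ with $\sum f\le1$, the method of types and Pinsker's inequality (Cover and Thomas (2006), Chapter 11) give

$$(n+1)^{-K}\le[N]F_N^N\le1,\qquad f^N\le F_N^N\,e^{-n\|f-F_N\|^2/2}. \tag{10}$$

Let $b\in B$, and let $q\ge0$ satisfy $\sum q(x)x\le\mathbf 1$. Taking $f=F_{b_N,q}$ and $f=F_{b,q_N}$ yields

$$q^N\le R^*(N)\,e^{-cn\|q-q_N\|^2}\quad\text{for $b_N$ in a compact subset of }B^\circ, \tag{11}$$

$$S(b;N)\le S^*(N)\,e^{-cn\|b-b_N\|^2}\quad\text{for $q_N$ in a compact subset of }Q^\circ. \tag{12}$$

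Uniformly for $F_N$ in compact subsets of $U$, Laplace's method and Stirling's formula give

$$\frac{\int S(b;N)\,db}{S^*(N)}\sim\frac{A_1(F_N)}{n^{(m-1)/2}},\qquad\frac{\int q^N\,dq}{R^*(N)}\sim\frac{A_2(F_N)}{n^{(K-m)/2}},\qquad[N]F_N^N\sim\frac{A_3(F_N)}{n^{(K-1)/2}}, \tag{13}$$

with $A_1,A_2,A_3$ continuous and positive. Indeed, both maxima are interior and nondegenerate, and (11) and (12) control the tails. The first relation is Cover's formula. Define

$$h(N)=[N]\int S(b;N)\,db,\qquad g(N)=[N]\int q^N\,dq,\qquad Z(b,N)=\sum_xN_x\Big(\frac x{b^tx}-\mathbf 1\Big).$$

**Lemma 2** *Let $G\subset U$ be compact and $0<\epsilon<1$. For each sufficiently large integer $L$, the following holds for all large $n$. If $|N|=n$, $|N'|=Ln$ and $F_{N'}\in G$, then $Y=N'-N\ge0$ and*

$$h(Y)\le(1+\epsilon)\,h(N')\,q_{N'}^N, \tag{14}$$

$$g(Y)\ge(1-\epsilon)\,g(N')\,S(b_{N'};N)\Big(1-\frac\epsilon n\|Z(b_{N'},N)\|^2\Big). \tag{15}$$

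**Proof:** For large $L$ every entry of $N'$ exceeds $n$, so $Y\ge0$. Also $\|F_Y-F_{N'}\|\le2/L$ and $|Y|/|N'|=1-1/L$. By (13), each of $hR^*$ and $gS^*$ is asymptotic to a power of the total count times a continuous positive function of the empirical distribution. So for large $L$ and $n$,

$$h(Y)R^*(Y)\le(1+\epsilon)h(N')R^*(N'),\qquad g(Y)S^*(Y)\ge(1-\epsilon)g(N')S^*(N').$$

Since $R^*(Y)\ge q_{N'}^Y$, we obtain (14).

Let $b=b_{N'}$ and $\Delta=\ln(S^*(Y)/S(b;Y))$, so that $S^*(N')/S^*(Y)=S(b;N)e^{-\Delta}$. By (8), $Z(b,N')=0$, and hence $Z(b,Y)=-Z(b,N)$. Now (12) and concavity give

$$c|Y|\,\|b_Y-b\|^2\le\Delta\le\|b_Y-b\|\,\|Z(b,N)\|,$$

with $c$ independent of $L$. Thus $\Delta\le\|Z(b,N)\|^2/(c(L-1)n)$, and (15) follows from $e^{-\Delta}\ge1-\Delta$. □

Let $M(N)=\int F^Nd\Pi$. The predictive distribution and the Bayes portfolio depend only on the counts, and we write them $\bar F_N$ and $\beta_N$. Put $p_N(x)=\bar F_N(x)/\beta_N^tx$. By (8), $\sum p_N(x)x\le\mathbf 1$, with equality when $\bar F_N\in U$.

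**Definition:** The *worst order wealth* $V(N)$ is the minimum of $S_n^\Pi$ over all sequences with counts $N$. The *remainder* is $R(N)=M(N)/V(N)$.

**Lemma 3** *Let $e_x$ be the count vector of a single day $x$. Then*

$$V(N+e_x)\le(\beta_N^tx)\,V(N),\qquad R(N+e_x)\ge p_N(x)\,R(N), \tag{16}$$

$$e^{-r_n}S^*(N)\le V(N)\le(n+1)^KS^*(N),\qquad R(N)\le e^{r_n}R^*(N). \tag{17}$$

**Proof:** Appending $x$ to the worst ordering of $N$ gives the first part of (16). The second follows because $M(N+e_x)=\bar F_N(x)M(N)$. The lower bound on $V$ comes from the definition of $r_n$, and together with $M(N)\le F_N^N$ it bounds $R$. Finally, (9) gives $[N]q_N^NV(N)\le1$, while (10) gives $[N]q_N^NS^*(N)\ge(n+1)^{-K}$. □

**Definition:** A *cutoff* on $B$ is a function

$$\phi(b)=f(b)\exp\big(-1/\operatorname{dist}(b,B\setminus D)\big),$$

where $D\subset B^\circ$ is compact and convex with nonempty relative interior, and $f:B\to(0,1]$ is continuous. Cutoffs $\psi$ on $Q$ are defined in the same way.

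Cutoffs vary slowly except where they are very small:

$$\phi(b)\le(1+o(1))\,\phi(b')+e^{-n^{1/7}}\quad\text{uniformly for }\|b-b'\|\le n^{-1/3}. \tag{18}$$

This is immediate if $\operatorname{dist}(b,B\setminus D)\le n^{-1/7}$. Otherwise the two exponents differ by $O(n^{2/7-1/3})=o(1)$.

Fix cutoffs $\phi$ and $\psi$. Put $V_\phi(N)=\phi(b_N)V(N)$ and $R_\psi(N)=\psi(q_N)R(N)$ if $F_N\in U$, and let both vanish otherwise. With sums over $|N|=n$, define

$$v_n(q)=\sum[N]\,q^NV_\phi(N),\qquad a_n(b)=\sum[N]\,S(b;N)R_\psi(N),\qquad z_n=\sum[N]\,V_\phi(N)R_\psi(N). \tag{19}$$

By (9), $v_n(q)\le1$. The function $\phi(b)\psi(q)$, extended by zero off $U$, is continuous in $F$. Since $VR=M$, the law of large numbers gives

$$z_n\to\Pi(\phi\psi):=\int_U\phi(b)\psi(q)\,d\Pi. \tag{20}$$

Note that $v_n$ does not involve $\psi$, and $a_n$ does not involve $\phi$. We aim to show that $z_n$ is close to their product.

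## 5 Analysis of the Worst Ordering.

In this section $T\to\infty$ along a sequence for which $r_T\le m\ln T$. All total counts at which $V$ and $R$ are evaluated lie in $[\sqrt T,T]$, and all estimates are uniform over this range. The letter $\eta$ denotes a *negligible* quantity, meaning one that is $O(T^{-k})$ for every $k$. We write $A\lesssim A'$ for $A\le(1+o(1))A'+\eta$.

By (17) and Proposition 2, the ratios $V/S^*$, $S^*/V$ and $R/R^*$ are at most $T^{O(1)}$. So is the number of count vectors, and hence so is $a_n(b)$. From (10)–(12) we obtain the following fact, uniformly in $q\in Q$ and $b\in B$.

**Localization:** The terms of $v_n(q)$ with $\|q_N-q\|>n^{-1/3}$ have a negligible sum. So do the terms of $a_n(b)$ with $\|b_N-b\|>n^{-1/3}$.

We first show that the inequalities (16) survive the cutoffs over long blocks of days.

**Lemma 4** *Fix $L$ and compact sets $G\subset U$ and $D\subset B^\circ$. Let $|N|=n$, $F_N\in G$ and $s\le Ln$. Let $Y$ denote the count vector of $y=(y_1,\ldots,y_s)\in\mathcal X^s$. Uniformly in $q_1,\ldots,q_s\in Q$ and $b_1,\ldots,b_s\in D$,*

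$$\sum_yV_\phi(N+Y)\prod_iq_i(y_i)\le(1+o(1))V_\phi(N)+\eta S^*(N), \tag{21}$$

$$R_\psi(N)\le(1+o(1))\sum_yR_\psi(N+Y)\prod_ib_i^ty_i+\eta R^*(N). \tag{22}$$

*The sum in (22) may be restricted to those $y$ for which $F_{N+Y}=F_{b',q_N}+O(n^{-1/3})$, where $b'=(nb_N+\sum b_i)/(n+s)$.*

**Proof:** Write $N'=N+Y$. By (17), the sum over the sequences $y$ with a given $Y$ satisfies

$$\sum_y V(N')\prod_iq_i(y_i)\le T^{O(1)}S(b_{N'};N)\sum_y\prod_iF_{b_{N'},q_i}(y_i)\le T^{O(1)}S(b_{N'};N). \tag{23}$$

By (12), those $Y$ with $\|b_{N'}-b_N\|>n^{-1/3}$ contribute at most $\eta S^*(N)$ to (21). For the others, use (18) and the inequality $\sum_yV(N')\prod q_i(y_i)\le V(N)$, which follows from (16). This proves (21).

For (22), enlarge $D$ so that it is convex and contains $b^*(F)$ for all $F\in G$. Put $\rho=R/R^*$, so that $\rho\le T^m$. If $\rho(N)<e^{-n^{1/4}}$, there is nothing to prove.

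Otherwise run a Markov chain from $N$. At step $i$ it moves from its current state $N'$ to $N'+e_x$ with probability $(b_i^tx)p_{N'}(x)$, and it is killed with the remaining probability. By (16), a path $y_1,\ldots,y_k$ ending at $N'$ has probability at most

$$\frac{R(N')}{R(N)}\prod_{i\le k}b_i^ty_i=\frac{\rho(N')}{\rho(N)}\cdot\frac{q_{N'}^N}{R^*(N)}\cdot\prod_{i\le k}F_{b_i,q_{N'}}(y_i). \tag{24}$$

Call $N'$ *good* if

$$\rho(N')\ge e^{-n^{1/3}},\qquad\|q_{N'}-q_N\|\le n^{-1/3},\qquad\Big\|N'-N-\sum_{i\le k}F_{b_i,q_{N'}}\Big\|\le n^{2/3}.$$

Sum (24) over the paths to a fixed $N'$. The three factors on the right are then bounded by $T^me^{n^{1/4}}$, $1$ and $1$. If one of the three conditions fails, the corresponding bound improves by a factor $O(e^{-cn^{1/3}})$. For the second factor this is (11). For the third it is Hoeffding's inequality, after each $F_{b_i,q_{N'}}$ is completed to a probability by a dummy outcome. Thus the chance of visiting any state that is not good is negligible.

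At a good state, $F_{N'}=F_{b',q_N}+O(n^{-1/3})$ with $b'=(nb_N+\sum_{i\le k}b_i)/(n+k)\in D$. So $F_{N'}$ lies in a fixed compact subset of $U$. Moreover

$$M(N')=V(N')R(N')\ge T^{-m}e^{-n^{1/3}}F_{N'}^{N'}.$$

By (10), the posterior probability that $\|F-F_{N'}\|>n^{-1/4}$ is at most $T^me^{n^{1/3}-\sqrt n/2}$. Hence $\bar F_{N'}\in U$ for large $T$, and no killing occurs at $N'$.

With probability $1-\eta$, therefore, the chain makes $s$ steps and ends at a good state. There $\psi(q_N)\lesssim\psi(q_{N'})$ by (18). Average this inequality over these paths, bound their probabilities by the left side of (24), and multiply by $R(N)$. This gives (22) with the stated restriction. □

Next we compare different values of $q$, and different values of $b$, at the cost of a constant factor in time.

**Lemma 5** *Let $C\subset Q^\circ$ and $D\subset B^\circ$ be compact. For each sufficiently large integer $L$, uniformly in $q,q'\in C$ and $b,b'\in D$,*

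$$v_{Ln}(q)\lesssim v_n(q'),\qquad a_n(b')\lesssim a_{Ln}(b). \tag{25}$$

**Proof:** For a small fixed $\theta>0$ we can write $q=\theta q'+(1-\theta)q''$ and $b=\theta b'+(1-\theta)b''$, with $q''\in Q$ and $b''$ in a fixed compact subset of $B^\circ$. Let $L\ge2/\theta$.

Expand $\prod_{i\le Ln}q(x_i)$ as a mixture of products of $q'$ and $q''$. The products with fewer than $n$ factors $q'$ have exponentially small total weight, so they contribute negligibly to $v_{Ln}(q)$. In the others we may place $n$ factors $q'$ first, because $V_\phi$ depends only on counts. Thus $v_{Ln}(q)$ is at most $\eta$ plus an average of sums

$$\sum_{|N|=n}[N]\,(q')^N\sum_yV_\phi(N+Y)\prod_iq_i(y_i).$$

By (23), the part with given $N$ and $N'=N+Y$ is at most $T^{O(1)}[N]F_{b_{N'},q'}^N$. It vanishes unless $b_{N'}\in\operatorname{supp}\phi$. By (10), we may therefore confine $F_N$ to a fixed compact subset of $U$ at negligible cost. Now apply (21), noting that $[N](q')^NS^*(N)\le1$. This proves the first inequality.

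In the same way, $a_{Ln}(b)$ is at least $1-\eta$ times an average of sums

$$\sum_{|N|=n}[N]\,S(b';N)\sum_yR_\psi(N+Y)\prod_ib_i^ty_i,\qquad b_i\in\{b',b''\}.$$

Keep only those $N$ with $R_\psi(N)>0$ and $\|b_N-b'\|\le n^{-1/3}$. The second inequality follows from (22) and localization. □

Fix $b_0\in B^\circ$ and $q_0\in Q^\circ$, and abbreviate $v_n=v_n(q_0)$ and $a_n=a_n(b_0)$. The next lemma is the central estimate.

**Lemma 6** *Let $0<\epsilon<1/4$, and let $L$ be a sufficiently large fixed integer. For $n$ divisible by $L^2$, put $n^-=n/L^2$ and $n^+=L^2n$. Then for large $T$,*

$$v_{n^+}\big((1-\epsilon)a_{n^-}-\epsilon a_{n^+}\big)-\eta\le z_n\le(1+\epsilon)\,v_{n^-}a_{n^+}+\eta. \tag{26}$$

**Proof:** It suffices to prove this with $O(\epsilon)$ in place of $\epsilon$, where the implied constants depend only on $\phi$ and the market.

Choose compact convex sets $D\subset B^\circ$ and $C\subset Q^\circ$, each of measure at least $1-\epsilon$, whose interiors contain the supports of $\phi$ and $\psi$. Let $G_0=\{F_{b,q}:b\in D,\ q\in C\}$, and let $G\subset U$ be a compact neighborhood of $G_0$. These sets are chosen before $L$.

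Below, $N$ ranges over counts with $|N|=n$ and $F_N\in G_0$. This range includes every nonzero term of $z_n$. Also, $N'$ ranges over counts with $|N'|=Ln$ and $F_{N'}\in G$.

(i) *Two measures.* Let $\lambda$ place mass $h(N')R_\psi(N')$ at $q_{N'}$, and let $w$ place mass $g(N')V_\phi(N')$ at $b_{N'}$, for each $N'$. These measures are carried by $\operatorname{supp}\psi$ and $\operatorname{supp}\phi$.

The total mass $|\lambda|$ is the integral over $b\in B$ of the part of $a_{Ln}(b)$ that comes from $G$. By localization, this part is negligible for $b$ outside a fixed compact subset of $B^\circ$. Likewise $|w|$ is the integral over $q\in Q$ of the part of $v_{Ln}(q)$ that comes from $G$. For $q\in C$ this part is at least $v_{Ln}(q)-\eta$. Lemma 5 now gives

$$|\lambda|\lesssim a_{n^+},\qquad(1-\epsilon)v_{n^+}\lesssim|w|\le1. \tag{27}$$

(ii) *The upper bound.* Apply the restricted form of (22) with $s=(L-1)n$ and every $b_i=b$, and average over $b\in D$. The end states that occur have empirical distributions in $G$, so

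$$R_\psi(N)\le(1+O(\epsilon))\sum_{N'}h(N'-N)R_\psi(N')+\eta R^*(N).$$

By (14),

$$R_\psi(N)\le(1+O(\epsilon))\int q^N\,d\lambda(q)+\eta R^*(N). \tag{28}$$

Multiply by $[N]V_\phi(N)$ and sum, to get $z_n\le(1+O(\epsilon))\int v_n(q)\,d\lambda+\eta$. By Lemma 5, $v_n(q)\lesssim v_{n^-}$ on the support of $\lambda$. With (27), this proves the upper bound.

(iii) *The lower bound.* Apply (21) with $s=(L-1)n$ and every $q_i=q$, and average over $q\in Q$. This bounds $\sum_{N'}g(N'-N)V_\phi(N')$ from above. By (15),

$$(1-\epsilon)\int S(b;N)\Big(1-\frac\epsilon n\|Z(b,N)\|^2\Big)dw(b)\le(1+o(1))V_\phi(N)+\eta S^*(N).$$

Multiply by $[N]R_\psi(N)$ and sum. The right side becomes $(1+o(1))z_n+\eta$. On the left, for $b\in\operatorname{supp}\phi$, localization and Lemma 5 give

$$a_{n^-}\lesssim\sum_N[N]S(b;N)R_\psi(N).$$

Under i.i.d. sampling from $F_{b,q}$, the vector $Z(b,N)$ is a sum of $n$ independent terms of mean zero. These terms are bounded by a constant that depends only on $\phi$ and the market. So (28) gives

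$$\sum_N[N]S(b;N)R_\psi(N)\frac{\|Z(b,N)\|^2}n\le O(1)\,|\lambda|+\eta.$$

Hence $z_n\ge|w|\big((1-O(\epsilon))a_{n^-}-O(\epsilon)a_{n^+}\big)-\eta$. If the bracket is negative, the claim is trivial. Otherwise apply (27). □

So far we have used only that the regret is logarithmic. The coefficient $(m-1)/2$ enters now.

**Lemma 7** *There are constants $c>0$ and $L_1$ such that, for large $T$ and $n\le T/L_1$,*

$$v_n\ge c\,n^{(m-1)/2}e^{-r_T},\qquad a_n\le c^{-1}n^{-(m-1)/2}e^{r_T}+\eta. \tag{29}$$

**Proof:** For $F_N$ in a compact set $G\subset U$, (13) and (17) give

$$V(N)\ge c\,|N|^{(m-1)/2}e^{-r_T}\int S(b;N)\,db. \tag{30}$$

Take $G$ to be a neighborhood of $\{F_{b,q_0}:b\in\operatorname{supp}\phi\}$. Multiply (30) by $[N]q_0^N\phi(b_N)$ and sum over $F_N\in G$. By the law of large numbers, the integral that results tends to $\int\phi\,db>0$. This proves the first bound.

Next let $D\subset B^\circ$ be a compact neighborhood of $b_0$. By Lemma 5, $a_n\lesssim a_{L_1n}(b)$ for all $b\in D$ and a suitable $L_1$. By localization and (30), for a suitable $G$,

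$$\int_Da_{L_1n}(b)\,db\le\sum_{|N|=L_1n,\ F_N\in G}[N]\,\frac{M(N)}{V(N)}\int S(b;N)\,db+\eta\le c^{-1}n^{-(m-1)/2}e^{r_T}+\eta,$$

since $\sum[N]M(N)=1$. □

**Remark:** The proof of the first bound, and the inequality $v_n\le1$, apply to the worst order wealth of any strategy. So no strategy has worst case regret below $\frac{m-1}2\ln n-O(1)$ on this market.

## 6 Main Theorem.

**Theorem 1** *Let $\mathcal X$ be a finite arbitrage-free market spanning $\mathbf R^m$, and let $\Pi$ be any prior with $\Pi(U)>0$. If $\Pi$ is not separable, there is $\gamma>0$ such that*

$$\min_{x_1,\ldots,x_n\in\mathcal X}\frac{S_n^\Pi}{S_n^*}\le n^{-(m-1)/2-\gamma}\quad\text{for all large } n. \tag{31}$$

**Proof:** Suppose there is no such $\gamma$. Then $r_T\le(\frac{m-1}2+o(1))\ln T$ along a sequence $T\to\infty$, and Section 5 applies. We show that $\Pi$ is separable.

Let $\phi_1$ and $\psi_1$ be the cutoffs with $f=1$ built on sets $D\subset B^\circ$ and $C\subset Q^\circ$, taken large enough that $\Pi(\phi_1\psi_1)>0$. Let $\phi_2=f\phi_1$ and $\psi_2=\tilde f\psi_1$, where $f$ and $\tilde f$ are arbitrary continuous functions into $(0,1]$. All four numbers $\Pi(\phi_j\psi_k)$ are positive. Write $v_n^j$ and $a_n^k$ for the corresponding sequences.

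Fix $0<\epsilon<1/4$, and take $L$ large enough for Lemmas 5 to 7 and all four pairs. Consider the times $n_i=L^{2i}$ in $[\sqrt T,T/L^2]$. Their number is of order $\ln T$.

At the last of these times, (29) gives $1/v_{n_i}^j\le T^{o(1)}$ and $a_{n_i}^k\le T^{o(1)}$. By Lemma 5,

$$v^j_{n_{i+1}}\lesssim v^j_{n_i},\qquad a^k_{n_i}\lesssim a^k_{n_{i+1}}. \tag{32}$$

A product of $O(\ln T)$ factors $1+o(1)$ is $T^{o(1)}$, so the same bounds hold at every $n_i$. In the other direction, $v^j_{n_i}\le1$. The upper bound in (26), with (20), then keeps $a^k_{n_i}$ bounded away from zero once the first two times are discarded. In particular, the additive errors in (32) can be absorbed into the factors $1+o(1)$.

Consider the four sequences $\ln(1/v^j_{n_i})$ and $\ln a^k_{n_i}$. Each has increments at least $-o(1)$ and total increase at most $o(\ln T)$. The sum of the absolute values of all their increments is therefore $o(\ln T)$. So there is an index $i$ such that all four sequences change by $o(1)$ from $i-1$ to $i$ and from $i$ to $i+1$.

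At $n=n_i$, (20) and (26) give

$$1-2\epsilon-o(1)\le\frac{\Pi(\phi_j\psi_k)}{v_n^j\,a_n^k}\le1+\epsilon+o(1),\qquad j,k=1,2.$$

The numbers $v_n^j$ and $a_n^k$ cancel from the cross ratio of these four quantities. Letting $T\to\infty$ and then $\epsilon\to0$, we obtain

$$\Pi(\phi_2\psi_2)\,\Pi(\phi_1\psi_1)=\Pi(\phi_2\psi_1)\,\Pi(\phi_1\psi_2).$$

Since $f$ and $\tilde f$ are arbitrary, $\phi_1\psi_1\,d\Pi$ is a product measure. Hence so is the restriction of $\Pi$ to the product of the interiors of $D$ and $C$. Letting $D$ and $C$ increase to $B^\circ$ and $Q^\circ$ shows that $\Pi$ is separable. □

Combining this with Proposition 1 gives a dichotomy.

**Corollary** *On such a market, let $\Pi(U)=1$, and let $\mu$ be the prior law of $b^*(F)$. Either the Bayes portfolio equals the $\mu$-weighted universal portfolio on every day of every sequence, or (31) holds.*

## 7 Stochastic Markets.

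Dependence may of course express a correct belief. We now bound what it is worth when the market is drawn from the investor's own prior. The bound is in the spirit of Barron and Cover (1988).

**Theorem 2** *Let $\Pi(U)=1$, and let $\mu$ be the law of $b$. Draw $F$ from $\Pi$, and then draw $x_1,x_2,\ldots$ i.i.d. from $F$. For every $n$,*

$$0\le E\ln\frac{S_n^\Pi}{S_n^\mu}\le I(b;q), \tag{33}$$

*where $I(b;q)$ is the mutual information under the prior.*

**Proof:** The lower bound holds because $\beta_i$ is conditionally log optimal on each day. For the upper bound, let $\nu$ be the law of $q$, let $R^\nu=\int\prod q(x_i)\,d\nu$, and write

$$\ln\frac{S_n^\Pi}{S_n^\mu}=\ln\frac M{S_n^\mu R^\nu}+\ln\frac{S_n^\Pi R^\nu}M.$$

The mean of the first term is the relative entropy between the laws of the data under $\Pi$ and under $\mu\times\nu$. By the data processing inequality it is at most $I(b;q)$. The mean of the second term is at most zero, since $S_n^\Pi R^\nu$ sums to one by (9). □

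Thus, when $0<I(b;q)<\infty$, dependence gains a bounded amount of expected log wealth and costs a power of $n$ in the worst case.

## 8 Examples.

Suppose that $\Pi$ has a density $\pi(F)$. We compute the Jacobian of the map in Lemma 1. For the moment let $b$ range over the whole positive orthant, so that $F$ has total mass $\mathbf 1^tb$. Then

$$\frac{dF(x)}{b^tx}=\frac{q(x)}{b^tx}\,x^tdb+dq(x).$$

Here $dq$ ranges over the kernel of the map $u\mapsto\sum u(x)x$. That map sends the first term to $H\,db$, where $H=\sum_xq(x)xx^t/b^tx$. So the Jacobian is a constant times

$$P(b,q)=\det H\,\prod_xb^tx,$$

and the same is true on the slice $\mathbf 1^tb=1$.

Let $e_1,\ldots,e_m$ be the standard basis. Since $Hb=\mathbf 1$, the form $H$ is block diagonal in the basis $e_1-e_m,\ldots,e_{m-1}-e_m,b$. Its blocks are Cover's sensitivity matrix $J^*(F)$ and the number $1$. Hence $\det H=|J^*(F)|$, and $\Pi$ is separable exactly when

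$$\pi(F)=\frac{f(b)\,\tilde f(q)}{|J^*(F)|}\quad\text{almost everywhere on }U, \tag{34}$$

for some functions $f$ and $\tilde f$.

Say that the market is in *general position* if any $m$ of the $K+1$ vectors $\mathbf 1$ and $x\in\mathcal X$ are linearly independent.

**Theorem 3** *On an arbitrage-free market in general position with $K>m$ outcomes, every Dirichlet prior with positive parameters satisfies (31).*

**Proof:** A Dirichlet density is proportional to $\prod F(x)^{\alpha_x-1}$, which is a function of $b$ times a function of $q$. Separability would therefore imply $P(b,q)=P(b,q_0)\,u(q)$ on $B^\circ\times Q^\circ$, for some function $u$. By the Cauchy–Binet formula,

$$P(b,q)=\sum_{I\subset\mathcal X,\ |I|=m}(\det I)^2\prod_{x\in I}q(x)\prod_{x\notin I}b^tx.$$

This is a homogeneous polynomial in $b$, so the identity extends to all $b\in\mathbf R^m$.

Take $A\subset\mathcal X$ with $|A|=m-1$, and define $b$ by $b^tx=\det(A,x)$. Only the sets $I\supset A$ contribute. Using $\sum q(x)b^tx=b^t\mathbf 1$, we find

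$$P(b,q)=(b^t\mathbf 1)\prod_{x\notin A}b^tx\,\prod_{x\in A}q(x).$$

The first two factors are nonzero by general position. So $\prod_{x\in A}q(x)/q_0(x)=u(q)$ for every $A$. It follows that $q/q_0$ is constant on $\mathcal X$, and hence that $q=q_0$. This contradicts $\dim Q=K-m\ge1$. Now apply Theorem 1. □

For example, let the market consist of cash and one stock that is multiplied each day by $1/2$, $3/2$ or $2$. An investor who estimates the three probabilities by Laplace's rule, and invests log optimally, has worst case regret at least $(\frac12+\gamma)\ln n$ for large $n$. The same is true, with some $\gamma>0$, for every other choice of positive pseudocounts.

This example also shows that the excess in Theorem 1 cannot in general be of larger order than $\ln n$. Laplace's investor follows the leader after three fictitious days. Following the leader has regret $O(\ln n)$ when the price relatives lie in a fixed compact subset of $(0,\infty)$ (Hazan, Agarwal and Kale (2007)).

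## 9 The General Market.

We now drop finiteness. Let $dx$ be a $\sigma$-finite measure on $\mathbf R_+^m\setminus\{0\}$ that is not carried by a proper subspace. Let $Q^\circ$ be the set of positive functions $q$ with $\int xq(x)\,dx=\mathbf 1$. Let $U$ be the set of densities $F_{b,q}$ with $b\in B^\circ$ and $q\in Q^\circ$. We define $b^*(F)$ by maximizing $\int\ln(b^tx/\mathbf 1^tx)\,dF$, so no moment condition is needed.

Let $\Pi$ be a prior on $U$ with jointly measurable densities. It may be nonparametric. Statements about sequences are understood almost everywhere, and Proposition 1 holds with the same proof.

We assume that the predictive densities lie in $U$. This is automatic if $dx$ has atoms at the $m$ basis vectors. It is also automatic for two stocks, where activity means that the ratio of the two price relatives and its reciprocal both have mean greater than one.

**Theorem 4** *Under these assumptions, suppose that $S_n^\Pi\ge cS_n^{\mu_0}$ for all $n$, for some $c>0$ and some probability measure $\mu_0$ on $B^\circ$. Then $b$ and $q$ are independent, and the Bayes portfolio is a weighted universal portfolio.*

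**Proof:** Let $M_n$ be the marginal density of the data, let $V_n$ be the minimum of $S_n^\Pi$ over orderings, and let $R_n=M_n/V_n$. As in (16), for $q\in Q^\circ$ and $b\in B$,

$$\int V_{n+1}(\cdot,x)\,q(x)\,dx\le V_n,\qquad\int R_{n+1}(\cdot,x)\,b^tx\,dx\ge R_n. \tag{35}$$

We use the following comparison. Let $P$ and $P'$ be finite exchangeable measures whose $n$-day marginals satisfy $\|(P_n-P_n')^+\|\to0$. Taking marginals shows that $P\le P'$. Their de Finetti measures, being the laws of the limiting empirical distribution, are then ordered in the same way.

(i) *The remainder.* By (35), $\int S_n(b)R_n$ increases to a limit $a(b)$. Since $V_n\ge cS_n^{\mu_0}$, we have $\int a\,d\mu_0\le1/c$. Fix $b\in B^\circ$ with $a(b)<\infty$, and form the increasing limits

$$\tilde R_k=\lim_n\int R_n\prod_{i=k+1}^nb^tx_i\,dx_i\ \ge R_k.$$

These functions are symmetric. By the symmetry of $R_n$, they satisfy the second inequality of (35) for each single stock, and they satisfy it with equality for $b$. Since $b\in B^\circ$, equality holds for each stock.

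Thus the $S_k(b)\tilde R_k$ are the marginals of an exchangeable measure of mass $a(b)$. Under its normalized de Finetti measure, each $\int(x_j/b^tx)\,dF$ has first and second moments equal to one, and so equals one almost surely. Hence $\tilde R_k=\int q^{\otimes k}d\nu$, where $\nu$ has mass $a(b)$ and is carried by measures $q$ with $\int x\,dq=\mathbf 1$.

From $R_n\le\tilde R_n$ we get $a(b')\le a(b)$ for every $b'\in B^\circ$. Exchanging $b$ and $b'$ gives equality. Consequently

$$\int S_n^w\,(\tilde R_n-R_n)\to0\quad\text{for every finite measure $w$ on }B^\circ. \tag{36}$$

Since $cS_n^{\mu_0}R_n\le M_n$, the comparison gives $c\,\mu_0\times\nu\le\Pi$. In particular, $\nu$ is carried by $Q^\circ$.

(ii) *The worst order wealth.* For $q\in Q^\circ$, the integrals $\int V_nq^{\otimes n}$ decrease to a limit $v(q)$. Form the decreasing limits

$$\tilde V_k=\lim_n\int V_n\prod_{i=k+1}^nq(x_i)\,dx_i\ \le V_k.$$

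The $\tilde V_kq^{\otimes k}$ are the marginals of an exchangeable measure of mass $v(q)$. This measure is dominated by the law with marginals $S_k^\Pi q^{\otimes k}$, under which $x_i$ has conditional density $F_{\beta_i,q}$. By the martingale strong law, the limiting empirical distribution has the form $F_{b,q}$, where $b\in B$ is a limit point of the averages of the $\beta_i$.

Therefore $\tilde V_k=S_k^w$ for a measure $w$ on $B$ of mass $v(q)$. From $V_n\ge S_n^w$ we get $v(q')\ge v(q)$ for every $q'\in Q^\circ$, and exchanging $q$ and $q'$ gives equality. Consequently

$$\int(V_n-S_n^w)\,\tilde R_n\to0. \tag{37}$$

(iii) *Conclusion.* Let $w^\circ$ be the restriction of $w$ to $B^\circ$. We have

$$S_n^{w^\circ}R_n\le M_n\le V_n\tilde R_n.$$

By (36), (37) and the comparison, $w^\circ\times\nu\le\Pi\le w\times\nu$. Since $F_{b,q}\notin U$ when $b\notin B^\circ$, it follows that $\Pi=w^\circ\times\nu$. □

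## 10 Concluding Remarks.

Cover's warning is correct with one exception, and the exception is his own algorithm. A Bayesian investor on $U$ may hold any beliefs about the state prices and may learn the whole market distribution. To keep the optimal exponent, those beliefs must be independent of the beliefs about the log optimal portfolio. They then have no effect on any trade.

We note the limits of these results. The constant $\gamma$ depends on the prior and the market, and we have not computed it. Separability does not by itself give low regret, since $\mu$ must also be well spread, as in (3). When the prior has mass outside $U$, we have shown only that separability is necessary. On infinite markets, Theorem 4 shows that a dependent prior can fall arbitrarily far behind the universal portfolio, but it gives no rate.
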